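# Clustering the components of a multivariate response before their EDR spaces can be estimated

Claude

*Autonomous unpublished manuscript*

## Abstract

Each component of a $q$-dimensional response depends on a $p$-dimensional covariate through an unknown link and its own effective dimension reduction (EDR) space. We ask how many observations are needed to find which components share a space. The covariate is normal, or a bounded scale mixture of normals, and its unknown covariance has spectrum in $[1/\kappa,1]$. The slices are fixed, the inverse regression signal is at least $\lambda$ (under any reweighting of the scale, for mixtures), and distinct spaces are $\Delta$ apart. For $\lambda\le1/8$, $\Delta\le1/2$ and $\lambda\Delta^2$ below a small constant, we show that the minimax boundary for exact clustering from $n$ observations is
$$\lambda\Delta^2\asymp\frac{\sqrt{D\log q}+\log q}{N},\qquad N=(n-p)_++\frac n\kappa,\qquad D=\min\Big(p,\,|n-p|+\frac p\kappa\Big).$$
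It is attained in polynomial time when $\kappa$ is known. For an unrestricted covariance, fixed $\lambda,\Delta$ and $\log q\le p$, the critical sample size is $p+\Theta(\log q)$. Yet when $n/p\to1$, every estimator of an EDR direction is then asymptotically orthogonal to it in the worst case.

**Keywords:** dimension reduction, multivariate response, sliced inverse regression, clustering, minimax separation rate.

## 1 Introduction

Consider a covariate $\mathbf x\in\mathbb R^p$, with mean $\mu$ and invertible covariance $\Sigma$, and the semiparametric model
$$y^{(j)}=f_j(\mathbf B_j'\mathbf x,\varepsilon^{(j)}),\qquad j=1,\dots,q.\tag{1}$$
The links $f_j$ are unknown and $\mathbf B_j$ is a $p\times K_j$ matrix of rank $K_j\ge0$. The vector of errors is independent of $\mathbf x$, and its components may be arbitrarily dependent. The EDR space of $y^{(j)}$ is $\mathrm{Span}(\mathbf B_j)$, and a *cluster* is a maximal set of components with the same EDR space.

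Coudret, Girard and Saracco (2013) proposed to find these clusters before pooling the components. They estimate every space by sliced inverse regression (SIR) and compare the estimates through their squared trace correlations. For fixed $p$ and $q$, they show that these correlations tend to one within a cluster.

Must the spaces be estimated in order to be compared? The partition is a much smaller object than the spaces, and we show that it can be found from far less information. For $n,p\ge1$ and $\kappa\in[1,\infty]$, put
$$N=(n-p)_++\frac n\kappa,\qquad D=\min\Big(p,\,|n-p|+\frac p\kappa\Big),\qquad \psi(t)=\frac{\sqrt{Dt}+t}{N},\tag{2}$$
with $\psi=\infty$ if $N=0$. Under the assumptions of Section 3.1, we give a procedure which recovers the partition when $\lambda\Delta^2$ exceeds a multiple of $\psi(\log q)$. We also prove a matching lower bound for $\lambda\le1/8$, $\Delta\le1/2$ and $\lambda\Delta^2$ small. If $n\ge2p$ and $\log q\le p$, the boundary is $\sqrt{p\log q}/n$, whereas estimating the spaces to accuracy $\Delta$ requires $\lambda\Delta^2\gtrsim p/n$. Formula (2) also describes the whole transition through $n=p$.

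Earlier work is reviewed in Section 2. Section 3 contains the method and the theorems. Section 4 shows on an example that comparing SIR estimates can group the wrong components. Section 5 concludes, and all proofs are in the Appendix.

## 2 Brief review of related approaches

### 2.1 Estimating and comparing EDR spaces

SIR (Li, 1991) uses the leading eigenvectors of $\Sigma^{-1}\Gamma^{(j)}$, where $\Gamma^{(j)}$ is the covariance of the slice means of $\mathbf x$. Under regularity conditions it is consistent if and only if $p/n\to0$ (Lin, Zhao and Liu, 2018). For a single index and no sparsity, the minimax squared error is of order $p/(n\lambda)$ (Lin, Li, Huang and Liu, 2021). Tests that several populations share their indices were given by Liu, Yu, Wen and Paige (2015) and Liu, Huo, Wen and Paige (2017), with asymptotics in fixed dimension. We know of no separation rate for clustering responses by EDR space.

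### 2.2 Testing without estimating in linear regression

With identity covariance, a dense linear signal is detectable at strength $\sqrt p/n$ (Verzelen and Villers, 2010; Ingster, Tsybakov and Verzelen, 2010). Kong and Valiant (2018) proved that, with no assumption on the covariance, detection is impossible from $cp$ observations for some constant $c$. Gao and Wang (2022) compare the coefficients of two linear regressions when the total sample size is proportional to $p$ and exceeds it. Their effective sample size is proportional to the excess, because of a dense nuisance coefficient. These results do not give matching bounds in $\kappa$, nor in the window $n-p=o(p)$.

Several of our tools are borrowed.

- Deleting the diagonal of a hat matrix is the jackknife of instrumental variables (Angrist, Imbens and Krueger, 1999; Mikusheva and Sun, 2022). Boot and Ligtenberg (2023) analyze such forms by sign symmetry.
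- Random projection before a classical test appears in Lopes, Jacob and Wainwright (2011) and Li, Kim and Wei (2020).
- Our statistic for $n\le p/2$ is a split version of the U-statistic of Zhong and Chen (2011).
- Our main prior is a tempered form of the one used by Kiefer and Schwartz (1965) to prove admissibility of the $R^2$ test.

## 3 A rank-based clustering approach

### 3.1 Population version

Let $\mathbf z=\Sigma^{-1/2}(\mathbf x-\mu)$, let $E_j=\mathrm{Span}(\Sigma^{1/2}\mathbf B_j)$, and let $P_j$ be the orthogonal projector on $E_j$. When $K_j=K_l=K\ge1$, the squared trace correlation of the two EDR spaces is $r_{jl}=\mathrm{Trace}(P_jP_l)/K$. The range of each $y^{(j)}$ is cut into $H\ge2$ fixed slices, and $g_j\in\{0,1\}^H$ is the vector of slice indicators. We use the following assumptions, with $\lambda,\Delta\in(0,1]$.

- **(A1)** $\mathbf z=\rho\,\mathbf w$, where $\mathbf w\sim\mathcal N_p(0,I)$ is independent of $\rho\in[1/\rho_0,\rho_0]$ and $\mathbb E\rho^2=1$.
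- **(A2)** For every probability $\nu$ on the support of $\rho$, the matrix $A_j(\nu)=\int\mathbb E(\mathbf zg_j'\mid\rho=s)\,d\nu(s)$ satisfies $A_j(\nu)A_j(\nu)'\succeq(\lambda/H)P_j$.
- **(A3)** If $K_j=K_l$ and $E_j\ne E_l$, then $1-r_{jl}\ge\Delta^2$.
- **(A4)** $\kappa^{-1}I\preceq\Sigma\preceq I$. For $\kappa=\infty$, we only require $\Sigma$ to be invertible.

Let $\mathcal P(\lambda,\Delta,\kappa)$ be the class of models (1) satisfying (A1)–(A4). The letters $C,c$ denote positive constants depending only on $H$ and $\rho_0$.

*Remark 1.* For a normal covariate and equiprobable slices, (A2) says that the $K_j$th eigenvalue of $\Sigma^{-1}\Gamma^{(j)}$ is at least $\lambda$. For a scale mixture, it asks that this coverage survive any reweighting of the scale.

The columns of $A_j(\nu)$ lie in $E_j$ and sum to zero, so (A2) implies $K_j<H$. Write $A=[A_j(\nu),A_l(\nu)]$. The matrix $A'A$ has rank $d_{jl}:=\dim(E_j+E_l)$, and
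$$E_j=E_l\iff d_{jl}=d_{jj}=d_{ll}.\tag{3}$$
Its size is $2H\times2H$ whatever the value of $p$, so we estimate it instead of $A$.

### 3.2 Sample version

We observe $n$ independent copies of $(\mathbf x,\mathbf y)$. Assume first that $m:=n-p-1\ge1$. Let $M$ be the $n\times n$ residual projector of the regression on $(1,\mathbf x)$, which has trace $m$.

Fix a pair $(j,l)$, possibly with $j=l$. Let $G$ be the $n\times2H$ matrix whose rows $G_i'$ are the observed values of $(g_j',g_l')$. Define
$$\bar g=\frac1m\sum_iM_{ii}G_i,\qquad\tilde G=G-\mathbf 1\bar g',\qquad\hat C_{jl}=\frac1m\tilde G'\{\mathrm{diag}(M)-M\}\tilde G.\tag{4}$$
The matrix in braces is the hat matrix with its diagonal deleted. For $\alpha\in(0,1)$, set
$$t=\log\frac{16H^2q^2}{\alpha},\qquad\eta=\frac{\sqrt{t\min(p,m+2H)}+t}{m},\qquad\tau=16\pi H\eta.\tag{5}$$
Let $\hat d_{jl}$ be the number of eigenvalues of $\hat C_{jl}$ above $\tau$, and put $\hat K_j=\hat d_{jj}$. Following (3), we link $j$ and $l$ when $\hat d_{jl}=\hat K_j=\hat K_l$. The estimated clusters are the connected components.

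The same matrix estimates $r_{jl}$. Let $[T_1,T_2]$ be the square root of the positive part of $\hat C_{jl}$, cut into two blocks of $H$ columns. If $\hat K_j=\hat K_l=K\ge1$, let $\tilde P_1,\tilde P_2$ project on the $K$ leading left singular vectors of $T_1,T_2$, and set
$$\tilde r_{jl}=\mathrm{Trace}(\tilde P_1\tilde P_2)/K.$$

### 3.3 Two non-asymptotic results

The first result needs neither moments nor a signal condition.

**Theorem 1.** *In model (1), let $\mathbf x$ have any elliptical density, with scatter matrix $\Sigma$, and let $n\ge p+2$. With probability at least $1-\alpha$, we have $\hat d_{jl}\le d_{jl}$ for all $j,l$.*

**Theorem 2.** *Assume (A1), (A2), $n\ge p+2$ and $\lambda\ge C\eta$. With probability at least $1-\alpha$, we have $\hat K_j=K_j$ for all $j$, and*
$$\Big|\sqrt{1-\tilde r_{jl}}-\sqrt{1-r_{jl}}\Big|\le C\sqrt{\eta/\lambda}$$
*for all pairs with $K_j=K_l\ge1$.*

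For fixed $\lambda$, all the squared trace correlations are therefore consistently estimated as soon as $(n-p)/\log q\to\infty$. The proofs are in Appendices A.1 and A.3.

### 3.4 A version for any sample size

A finite $\kappa$ allows one to use fewer observations. We extend the procedure as follows.

**If $n>p/2$.** Put $p'=\min(p,\,n-1-\lfloor D/4\rfloor)$. If $p'=p$, nothing changes. Otherwise, draw a $p\times(p-p')$ standard normal matrix and let $\Xi$ be a basis of the orthogonal complement of its columns. Apply Section 3.2 to $\Xi'\mathbf x$, with $p'$ in place of $p$.

**If $n\le p/2$.** Form two disjoint groups of $\lfloor n/4\rfloor$ disjoint pairs $(i,i')$ of observations. Let $\hat A_1$ and $\hat A_2$ be the averages of $(\mathbf x_i-\mathbf x_{i'})(G_i-G_{i'})'/2$ over the two groups. Use
$$\hat C_{jl}=\tfrac12(\hat A_1'\hat A_2+\hat A_2'\hat A_1),\qquad\eta=\frac{\sqrt{pt}+t}{n},\qquad\tau=C_1\eta,\tag{6}$$
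where $C_1$ is the constant in Lemma 2 below.

**Theorem 3.** *If $\lambda\Delta^2\ge C\psi(t)$, then under every model of $\mathcal P(\lambda,\Delta,\kappa)$ this procedure returns the true partition and all the $K_j$ with probability at least $1-\alpha$.*

Appendix A.4 contains the proof. The procedure uses $\kappa$, and also $\rho_0$ when $n\le p/2$. It does not use $\lambda$, $\Delta$, the dimensions $K_j$ or the number of clusters.

### 3.5 Optimality

In this subsection the slices are cut at the standard normal quantiles of orders $1/H,\dots,(H-1)/H$. Let $\mathcal P_0(\lambda,\Delta,\kappa)\subset\mathcal P(\lambda,\Delta,\kappa)$ consist of the models with a normal covariate, linear links, independent normal errors, all $K_j=1$ and at most two clusters.

**Theorem 4.** *There is an absolute constant $c_*>0$ with the following property. Let $n\ge1$, $p,q\ge2$, $\kappa\in[1,\infty]$, $\lambda\le1/8$ and $\Delta\le1/2$. If*
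$$\lambda\Delta^2\le c_*\min\{1,\psi(\log q)\},$$
*then every procedure returns a wrong partition with probability at least $1/3$ under some model of $\mathcal P_0(\lambda,\Delta,\kappa)$.*

Thus unknown links, dependent errors and unknown dimensions cost only a constant factor.

**Corollary 1.** *Fix $\lambda\le1/8$ and $\Delta\le1/2$ with $\lambda\Delta^2\le c_*$, and let $p,q\ge2$ with $\log q\le p$. Let $n^*$ be the least sample size at which some procedure errs with probability at most $1/4$ throughout $\mathcal P(\lambda,\Delta,\kappa)$. With constants depending on $\lambda,\Delta,H,\rho_0$:*

| Range of $\kappa$ | Critical sample size |
|---|---|
| $\kappa\le c'\sqrt{p/\log q}$ | $n^*\asymp\kappa\sqrt{p\log q}$ |
| $C'\sqrt{p/\log q}\le\kappa\le c'p/\log q$ | $p-n^*\asymp p^2/(\kappa^2\log q)$ |
| $C'p/\log q\le\kappa\le\infty$ | $n^*-p\asymp\log q$ |

The next bound shows how little can be known about the spaces themselves at these last sample sizes when $\kappa=\infty$.

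**Theorem 5.** *Let $n\ge p\ge5$ and $q\ge2$. For any estimator of the EDR direction of $y^{(1)}$, let $r$ be its squared trace correlation with the true direction. Then*
$$\inf_{\mathcal P_0(1/8,1,\infty)}\mathbb E\,r\le\frac{2(n-p)+6}{2n-p+2}.$$

With $n=p+\lceil C\log q\rceil$, the partition is thus recovered exactly throughout this class, while the worst-case value of $\mathbb E\,r$ is $O(\log q/p)$. These three statements are proved in Appendices A.5 and A.6.

## 4 An analytic illustration

Let $\hat r_{jl}$ be the criterion of Coudret, Girard and Saracco (2013), that is, the squared trace correlation of two SIR estimates in the metric of the empirical covariance.

**Proposition 1.** *Let $\mathbf x$ be normal, $K_j=K_l=1$, and use two equiprobable slices, with labels $s_j,s_l\in\{-1,1\}$. Put $a_j=\mathbb E(\mathbf zs_j)$ and $c_{jl}=\mathbb E(s_js_l)$. Keep the joint law of the indices and responses fixed, with $a_j,a_l\ne0$. If $p/n\to\gamma\in[0,1]$ and $n-p\to\infty$, then in probability*
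$$\hat r_{jl}\to\frac{\{\gamma c_{jl}+(1-\gamma)a_j'a_l\}^2}{\{\gamma+(1-\gamma)|a_j|^2\}\{\gamma+(1-\gamma)|a_l|^2\}}.$$

The limit mixes the geometry of the spaces with the dependence between the responses. For example, let $u_1,u_2$ be uncorrelated standardized indices, let $\varepsilon_1,\varepsilon_2$ be independent standard normal errors, and take
$$y^{(1)}=u_1+2\varepsilon_1,\qquad y^{(2)}=u_1+2\varepsilon_2,\qquad y^{(3)}=u_2+2\varepsilon_1.$$
Here $|a_j|^2=2/(5\pi)$, $c_{12}=(2/\pi)\arcsin(1/5)$, $c_{13}=(2/\pi)\arcsin(4/5)$ and $c_{23}=0$. For $\gamma=1/2$, the limits of $\hat r_{12}$ and $\hat r_{13}$ are about $0.05$ and $0.27$, while $r_{12}=1$ and $r_{13}=0$. A hierarchical classification based on $\hat r$ first merges two components whose directions are orthogonal. By Theorem 2, $\tilde r_{12}\to1$ and $\tilde r_{13}\to0$.

## 5 Concluding remarks

The partition of the responses is determined by the ranks of small matrices, which can be estimated well before the EDR spaces. Under (A1)–(A4), this gives the optimal rate jointly in $n$, $p$, $q$ and $\kappa$.

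Assumption (A1) is stronger than the usual linearity condition. It is not needed for $n\le p/2$: Lemma 2 only uses the linearity condition for each $\mathbf B_j$ and the sub-Gaussianity of $\mathbf z$, with (A2) required of $\mathbb E(\mathbf zg_j')$ alone. We have not proved the rate near $n=p$ under these weaker conditions.

We have not tracked the dependence on $H$ or adapted to an unknown $\kappa$. The threshold (5) is explicit but conservative, and its calibration for practical use is left open.

## A Proofs

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\lambda_k(\cdot)$ and $\sigma_k(\cdot)$ for the $k$th largest eigenvalue and singular value. The notation $O(\cdot)$ refers to the operator norm, with constants depending on $H$ and $\rho_0$.

### A.1 Proof of Theorem 1

For later use, we allow the covariate to be $\Xi'\mathbf x$ for a fixed $p\times p'$ matrix $\Xi$ of full rank, with $m=n-p'-1$. Theorem 1 is the case $\Xi=I$. Let $\Phi$ be the orthogonal projector on $\mathcal U=\mathrm{Span}(\Sigma^{1/2}\Xi)$.

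Fix $(j,l)$, and put $F=\Phi(E_j+E_l)$ and $d=\dim F\le d_{jl}$. We may assume $d<2H$, since otherwise $\hat d_{jl}\le d$ trivially.

Let $Z$ and $W$ contain the coordinates of the $\mathbf z_i$ in orthonormal bases of $F$ and of $\mathcal U\cap F^\perp$. Then $M$ is the residual projector of $[\mathbf 1,Z,W]$. Let $M_0$ be that of $W$ alone, and define
$$\Pi=M_0-M,\qquad\Lambda=\mathrm{diag}(M_0),\qquad R=\Lambda-M_0.$$
Almost surely, $\Pi$ is a projector of rank $d+1$ and $M_0$ has rank $m_0=m+d+1$. The matrix $R$ has zero diagonal and satisfies
$$\|R\|\le1,\qquad\|R\|_F^2=\sum_i\Lambda_{ii}(1-\Lambda_{ii})\le\min(m_0,n-m_0)\le\min(p',m+2H).\tag{7}$$

The space $\mathcal U\cap F^\perp$ is orthogonal to $E_j+E_l$. Changing the sign of a row of $W$ therefore preserves the joint law of $(Z,G,W)$. For a diagonal matrix $S$ of independent random signs, it follows that
$$(Z,G,R)\overset{d}{=}(Z,G,SRS).\tag{8}$$

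Let $B$ be symmetric with zero diagonal, let $\mathbf w$ be standard normal, and let $\mathbf s$ be its vector of signs. Then $\mathbb E(\mathbf w'B\mathbf w\mid\mathbf s)=(2/\pi)\mathbf s'B\mathbf s$. For $0<\theta<1/(2\|B\|)$, we also have
$$\log\mathbb Ee^{\theta\mathbf w'B\mathbf w}\le\frac{\theta^2\|B\|_F^2}{1-2\theta\|B\|}$$
(Boucheron, Lugosi and Massart, 2013, Section 2.4). Jensen's inequality and the Chernoff bound give
$$\mathbb P\{|\mathbf s'B\mathbf s|>\pi(\|B\|_F\sqrt t+\|B\|t)\}\le2e^{-t}.$$

Apply this to the symmetric part of $\mathrm{diag}(u)R\,\mathrm{diag}(v)$, where $u,v$ are columns of $[\mathbf 1,G]$. By (7) and (8),
$$|u'Rv|\le\pi m\eta\tag{9}$$
for all these columns and all pairs $(j,l)$, except with probability $2(2H+1)^2q^2e^{-t}\le0.8\,\alpha$.

Put $Q=\mathrm{diag}(M)-M$. Then
$$Q=R+\Pi-\mathrm{diag}(\Pi)\preceq R+\Pi,\qquad\mathbf 1'Q\mathbf 1=m,\qquad\mathbf 1'Q\tilde G=0.$$
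Since $Q\preceq\mathrm{diag}(M)$, we have $\lambda_1(\hat C_{jl})\le2$. There is thus nothing to prove if $2\pi\eta\ge1$.

Otherwise, suppose that $a'\hat C_{jl}a>\tau|a|^2$ for all nonzero $a$ in a space of dimension $d+1$. As $\Pi$ has rank $d+1$, there is a nonzero pair $(a,b)$, with $a$ in that space and $b\in\mathbb R$, such that $u=\tilde Ga+b\mathbf 1$ satisfies $\Pi u=0$. The coefficients of $u$ on the columns of $[\mathbf 1,G]$ have $\ell_1$ norm at most $2|a|_1+|b|$. Hence (9) yields
$$a'\hat C_{jl}a+b^2=\frac{u'Qu}{m}\le\frac{u'Ru}{m}\le\pi\eta(2|a|_1+|b|)^2\le\tau|a|^2+2\pi\eta b^2.$$
This is a contradiction, so $\hat d_{jl}\le d$. ∎

### A.2 Two expansions, and proof of Proposition 1

**Lemma 1.** *In the setting of A.1, assume (A1), $K_j,K_l<H$ and $\eta\le c$. With probability at least $1-e^{-t}$, there are a probability $\nu$, a number $\sigma\in[1/\rho_0,\rho_0]$ and a matrix $\hat A$ with columns in $\Phi(E_j+E_l)$ such that, with $A=[A_j(\nu),A_l(\nu)]$,*
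$$\hat C_{jl}=\hat A'\hat A+O(\eta),\qquad\hat A=\sigma^{-1}\Phi A+O(\sqrt\eta).\tag{10}$$

*Proof.* Put $U=[\mathbf 1,Z]$ and $Y=[U,G]$. Given $W$ and the scales $\rho_i$, the rows $Y_i$ are independent and uniformly sub-Gaussian. The conditional law of $Y_i$ depends only on $\rho_i$.

By (8), $Y'RY$ has the law of $(SY)'R(SY)$, and the rows of $SY$ are conditionally centered. For independent centered variables $\xi_i$ with bounded sub-Gaussian norm, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$|\xi'R\xi|\le C(\|R\|_F\sqrt t+\|R\|t)$$
with probability at least $1-2e^{-t}$. We apply it to $\xi=SYa$ for finitely many vectors $a$ and polarize. With $V=Y'\Lambda Y/m_0$, this gives
$$Y'M_0Y/m_0=V+O(\eta).\tag{11}$$

Let $\nu=\sum_i\Lambda_{ii}\delta_{\rho_i}/m_0$ and $\sigma^2=\int s^2d\nu(s)$. The weights $\Lambda_{ii}$ lie in $[0,1]$ and sum to $m_0$. By Bernstein's inequality, $V$ is within $C(\sqrt{t/m}+t/m)=O(\sqrt\eta)$ of its conditional mean. In blocks, and identifying $F$ with $\mathbb R^d$,
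$$V_{11}=1,\quad V_{Z1}=O(\sqrt\eta),\quad V_{ZZ}=\sigma^2I+O(\sqrt\eta),\quad V_{ZG}=\Phi A+O(\sqrt\eta).\tag{12}$$
After enlarging the constants, (11) and (12) hold together with probability at least $1-e^{-t}$. For $\eta\le c$, the matrices $V$ and $V_{UU}^{-1}$ are bounded.

Since $M=M_0-M_0U(U'M_0U)^{-1}U'M_0$, equation (11) gives
$$G'MG/m_0=V_{GG}-V_{GU}V_{UU}^{-1}V_{UG}+O(\eta).\tag{13}$$
The matrix $\Lambda-\mathrm{diag}(M)=\mathrm{diag}(\Pi)$ is nonnegative with trace $d+1$, and $1/m\le\eta$. Therefore
$$G'\mathrm{diag}(M)G/m_0=V_{GG}+O(\eta),\qquad\bar g=V_{G1}+O(\eta),\qquad m_0/m=1+O(\eta).$$
Now $m\hat C_{jl}=G'QG-m\bar g\bar g'$, so
$$\hat C_{jl}=V_{GU}V_{UU}^{-1}V_{UG}-V_{G1}V_{1G}+O(\eta).$$
By block inversion, the main term equals $\hat A'\hat A$ with
$$\hat A=(V_{ZZ}-V_{Z1}V_{1Z})^{-1/2}(V_{ZG}-V_{Z1}V_{1G}).$$
The second part of (10) follows from (12). ∎

**Lemma 2.** *Assume (A1), $K_j,K_l<H$, $\Sigma\preceq I$ and $n\ge4$. For the statistic (6), the conclusion of Lemma 1 holds with $\Phi=\Sigma^{1/2}$, $\sigma=1$ and $\nu$ the law of $\rho$. In particular, $\|\hat C_{jl}-\hat A'\hat A\|\le C_1\eta$ for a constant $C_1$.*

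*Proof.* Write $\hat A_k=\Sigma^{1/2}A+N_k$ for $k=1,2$. The matrices $N_1,N_2$ are independent and centered, and their columns are sub-Gaussian vectors with norm at most $C/\sqrt n$. Let $P_F$ project on $F=\Sigma^{1/2}(E_j+E_l)$, which has dimension below $2H$.

Sub-Gaussian tail bounds, a net argument and conditioning on $N_1$ give, with probability at least $1-e^{-t}$,
$$\|P_FN_k\|\le C\sqrt{t/n},\qquad\|N_1\|\le C\sqrt{(p+t)/n},$$
$$\|N_1'(I-P_F)N_2\|\le C\|N_1\|\sqrt{t/n}\le C\eta.$$
Take $\hat A=P_F(\hat A_1+\hat A_2)/2$. Then $\hat C_{jl}$ is the sum of $\hat A'\hat A$, of $-(N_1-N_2)'P_F(N_1-N_2)/4$, and of the symmetric part of $N_1'(I-P_F)N_2$. Both parts of (10) follow, since $t/n\le\eta$. ∎

*Proof of Proposition 1.* With two slices, the SIR estimate is proportional to $\hat\Sigma^{-1}\widehat{\mathrm{Cov}}(\mathbf x,s_j)$. The $\hat\Sigma$-inner product of two such vectors is $\mathbf s_j'(I-\mathbf 1\mathbf 1'/n-M)\mathbf s_l/n$, where $\mathbf s_j$ is the vector of observed labels. For each fixed $t$, $\eta\to0$. By (13) and the concentration of $V$, we have $\mathbf s_j'M\mathbf s_l/m\to c_{jl}-a_j'a_l$. The inner product thus tends to $\gamma c_{jl}+(1-\gamma)a_j'a_l$. Normalizing and squaring gives the result. ∎

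### A.3 Proof of Theorem 2

We first record a consequence of (10). Suppose that $|\Phi e|^2\ge\varphi|e|^2$ on $E_j+E_l$. By (A2), $AA'\succeq(\lambda/H)(P_j+P_l)$, so
$$\sigma_k(\hat A)\ge c\sqrt{\varphi\lambda\,\lambda_k(P_j+P_l)}-C\sqrt\eta.$$
Since $\tau=O(\eta)$, Weyl's inequality shows that
$$\varphi\lambda\,\lambda_k(P_j+P_l)\ge C\eta\quad\Longrightarrow\quad\hat d_{jl}\ge k.\tag{14}$$

For Theorem 2, $\Phi=I$ and $\varphi=1$. The events of A.1 and Lemma 1 hold for all pairs with probability at least $1-0.8\alpha-q^2e^{-t}\ge1-\alpha$. As $\lambda_{K_j}(2P_j)=2$, implication (14) and A.1 give $\hat K_j=K_j$.

Now let $K_j=K_l=K\ge1$, and embed $E_j+E_l$ isometrically in $\mathbb R^{2H}$. The positive part of $\hat C_{jl}$ is also $\hat A'\hat A+O(\eta)$. Positive semidefinite matrices satisfy $\|B_1^{1/2}-B_2^{1/2}\|\le\|B_1-B_2\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1). The polar decomposition of $\hat A$ therefore provides an orthogonal matrix $\Omega$ with
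$$\Omega[T_1,T_2]=\sigma^{-1}[A_j(\nu),A_l(\nu)]+O(\sqrt\eta).$$
Each block on the right has rank $K$, with $K$th singular value at least $c\sqrt\lambda$. By the $\sin\theta$ theorem (Wedin, 1972), $\Omega\tilde P_1\Omega'$ and $\Omega\tilde P_2\Omega'$ are within $C\sqrt{\eta/\lambda}$ of $P_j$ and $P_l$ in Frobenius norm. Finally,
$$\sqrt{1-r_{jl}}=\|P_j-P_l\|_F/\sqrt{2K},$$
and the same identity holds for $\tilde r_{jl}$. The triangle inequality concludes. ∎

### A.4 Proof of Theorem 3

**Lemma 3.** *Assume (A4) with $\kappa<\infty$. Draw $\Xi$ as in Section 3.4, with $k:=p-p'\le3p/4+1$ and $p\ge Ct$. Let $E$ be a fixed subspace of dimension at most $2H$. With probability at least $1-e^{-t}$,*
$$|\Phi e|^2\ge\frac{|e|^2}{1+C\kappa(k+t)/p}\qquad\text{for all }e\in E.$$

*Proof.* We have $\mathcal U=\mathrm{Span}(B)^\perp$, where $B$ has $k$ independent $\mathcal N_p(0,\Sigma^{-1})$ columns and $I\preceq\Sigma^{-1}\preceq\kappa I$. The singular values of an $a\times b$ standard normal matrix, with $a\ge b$, lie within $\sqrt b+u$ of $\sqrt a$ except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001). Hence, with the stated probability,
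$$\|P_EB\|^2\le C\kappa(k+t),\qquad\sigma_k(P_{E^\perp}B)^2\ge cp.$$
Given $e\in E$, we can then choose $e_1\perp E$ with $B'e_1=-B'e$ and $|e_1|^2\le C\kappa(k+t)|e|^2/p$. Since $e+e_1\in\mathcal U$, we obtain $|\Phi e|\ge|e|^2/|e+e_1|$. ∎

The hypothesis of Theorem 3 implies $N\ge Ct$ with a large constant. We show that $\eta/\varphi\le C\psi(t)$ in each case, for some $\varphi\le1$ as in (14).

*Case $n\le p/2$.* Here $\varphi=1/\kappa$, $N=n/\kappa$ and $D\ge p/2$. The claim follows from (6).

*Case $n>p/2$ and $p'=p$.* Here $\varphi=1$ and $m=n-p-1\ge\lfloor D/4\rfloor$. Since $p/\kappa\le D$,
$$N\le2(n-p)+p/\kappa\le6(m+1),$$
so $m\ge N/12$. Moreover $\min(p,m+2H)\le2HD$, which gives the claim.

*Case $n>p/2$ and $p'<p$.* Here $m=\lfloor D/4\rfloor\ge n-p$, which implies $(n-p)_+\le p/(3\kappa)$. Hence $N\le4p/\kappa\le4D$. In particular $\kappa<\infty$ and $p\ge D\ge Ct/4$. Thus $m\ge D/8$ and $\eta\le C(\sqrt{Dt}+t)/D$.

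Next, $k=p-n+1+m$ is at most $\min(2D,\,3p/4+1)$. As $\kappa D\ge p$, Lemma 3 gives $\varphi=cp/(\kappa D)$. Therefore
$$\eta/\varphi\le C\kappa(\sqrt{Dt}+t)/p\le C\psi(t).$$

In all three cases $\varphi\lambda\Delta^2/\eta$ exceeds a large constant, and $\eta\le c$. The events of A.1 and of Lemmas 1–3 that we need hold for all pairs with probability at least $1-0.8\alpha-2q^2e^{-t}\ge1-\alpha$.

On these events $\hat d_{jl}\le d_{jl}$. For $n>p/2$ this is A.1. For $n\le p/2$ it follows from Lemma 2, because $\hat A$ has rank at most $d_{jl}$.

By (14), $\hat K_j=K_j$, and $\hat d_{jl}=K_j$ whenever $E_j=E_l$. Components with different dimensions are thus not linked. If $K_j=K_l=K$ and $E_j\ne E_l$, let $\vartheta$ be their largest principal angle. Then
$$\lambda_{K+1}(P_j+P_l)=1-\cos\vartheta\ge\tfrac12\sin^2\vartheta\ge\tfrac12(1-r_{jl})\ge\Delta^2/2.$$
So (14) gives $\hat d_{jl}>K$, and these components are not linked either. ∎

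### A.5 Proofs of Theorem 4 and Corollary 1

All constants in the proof of Theorem 4 are absolute. Put $t_0=\log q$ and $k=p-1$.

**A coverage bound.** Let $(\mathbf x,y)$ be jointly normal, with $y$ centered, $\mathbb V(y)\ge1/2$ and squared multiple correlation $R^2$. Let $y^\circ$ be the standardized response. The nonzero eigenvalue of $A_jA_j'$ is
$$R^2\sum_h\big\{\mathbb E(y^\circ\mathbb I[y\in\text{slice }h])\big\}^2.$$
Let $\chi$ equal $\mathrm{sign}(y)$, except on the middle slice when $H$ is odd, where it equals $0$. That slice lies in $[-0.44,0.44]$, so $\mathbb E(y^\circ\chi)\ge\sqrt{2/\pi}\,e^{-0.44^2}>0.65$. By Cauchy–Schwarz,
$$\text{(A2) holds with }\lambda=0.4R^2.\tag{15}$$

**The two hypotheses.** Write $\mathbf x=(u,\mathbf v)$, where $u\sim\mathcal N(0,1)$ is independent of the centered normal vector $\mathbf v\in\mathbb R^k$. Set
$$y^{(j)}=au+\sqrt{1-a^2}\,e_j,\qquad a^2=4\lambda\le1/2.$$
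Under the null hypothesis, $e_j=\varepsilon_j$ for all $j$, with independent standard normal errors. Under the alternative, one index $J$ is drawn uniformly, and $e_J$ is replaced by
$$e_J=b\,\theta'\mathbf v+\varsigma\,\varepsilon_J,\qquad1-b^2\le\varsigma^2\le1.$$

The priors on $\theta$ and $\Sigma$ are given below, and are the same under both hypotheses. With probability at least $0.98$, they will satisfy (A4) and $c_1\le\mathbb V(\theta'\mathbf v)\le1$ for an absolute constant $c_1$. Take $b^2=16\lambda\Delta^2/c_1$, which is at most $1/3$ if $c_*$ is small.

On this event, every response has variance in $[1/2,3/2]$ and $R^2\ge8\lambda/3$, so (A2) follows from (15). Moreover $(1-a^2)b^2\mathbb V(\theta'\mathbf v)\ge2a^2\Delta^2$. Under the alternative, for $l\ne J$,
$$1-r_{Jl}\ge\frac{2\Delta^2}{1+2\Delta^2}\ge\Delta^2.$$
Both models then belong to $\mathcal P_0(\lambda,\Delta,\kappa)$, and only the null has a single cluster.

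It suffices to bound the total variation distance between the two mixtures by $0.06$, since the worst-case error is then at least $0.47-0.02$. The data are equivalent to the observations of $u$, of $\mathbf v$ and of the $e_j$. Those of $u$ are independent of the rest and can be ignored.

Let $\mathbf V$ be the matrix of observations of $\mathbf v$. Under the null and given $\mathbf V$, the likelihood ratios for different values of $J$ are independent with mean one. If their second moment is at most $q^\beta$ with $\beta\le1$, the $\chi^2$ divergence of their average is at most
$$(q^\beta-1)/q\le\beta.\tag{16}$$
We shall obtain $\beta\le0.01$, either unconditionally or given $\mathbf V$ outside an event of probability $0.01$. The total variation distance is then at most $0.01+\sqrt\beta/2\le0.06$.

**Case 1: $n\ge2p$ or $\kappa<4800$.** Take $\Sigma=I$, $\varsigma^2=1-b^2$, and $\theta$ uniform on $\{\pm k^{-1/2}\}^k$. By Mehler's formula, the second moment is $\mathbb E(1-b^2\theta'\tilde\theta)^{-n}$, where $\tilde\theta$ is an independent copy of $\theta$. For $|x|\le1/3$ and $y=\mathrm{artanh}\,x$,
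$$\tfrac12\{(1-x)^{-n}+(1+x)^{-n}\}=\cosh^n(y)\cosh(ny)\le\cosh(2ny)\le\cosh(3nx).$$
The second moment is therefore at most
$$\cosh^k(3nb^2/k)\le\exp\min\{3nb^2,\ 9n^2b^4/(2k)\}.$$
In this case $N\ge n/4800$ and $D\le2k$, so $nb^2\le Cc_*(\sqrt{kt_0}+t_0)$. Use the first term of the minimum if $t_0\ge k$, and the second otherwise. This gives $\beta\le Cc_*$.

**A conjugate prior.** From now on $n<2p$ and $\kappa\ge4800$. Then $N\le3D$, which implies
$$b^2\le Cc_*\min\{1,\sqrt{Dt_0}/N\}.\tag{17}$$
We may give the statistician $n'\ge n$ observations. Let $\mathbf v\sim\mathcal N_k(0,(I+\theta\theta')^{-1})$ and $\omega=|\theta|^2$. For a parameter $s\in(0,\infty]$, give $\theta$ the density proportional to
$$(1+\omega)^{-n'/2}e^{-\omega/(2s)}.\tag{18}$$
The eigenvalues of $\Sigma$ are $1$ and $1/(1+\omega)$, and $\mathbb V(\theta'\mathbf v)=\omega/(1+\omega)$. The requirements on the prior thus reduce to $c\le\omega\le\kappa/2$ with probability at least $0.98$.

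The first factor in (18) cancels the determinant in the likelihood of $\mathbf V$. Consequently
$$\theta\mid\mathbf V\sim\mathcal N\big(0,(\mathbf V'\mathbf V+I/s)^{-1}\big),\qquad\mathbf V\theta\mid\mathbf V\sim\mathcal N(0,I-T),$$
where $T=(I+s\mathbf V\mathbf V')^{-1}$. For $s=\infty$, $T$ is the residual projector of $\mathbf V$.

Choose $\varsigma^2=1-b^2(1-\zeta)$ for a fixed $\zeta\in[0,1]$. Given $\mathbf V$ and $J$, the vector of observations of $e_J$ is then exactly $\mathcal N(0,I-b^2(T-\zeta I))$. The second moment of its likelihood ratio is
$$\det\{I-b^4(T-\zeta I)^2\}^{-1/2}\le\exp\{b^4\|T-\zeta I\|_F^2\}.$$
By (16) and Markov's inequality, it remains to prove that
$$b^4\,\mathbb E\|T-\zeta I\|_F^2\le Cc_*^2t_0.\tag{19}$$
Put $m_*=\lceil600(1+p/\kappa)\rceil$, so that $m_*\le601+p/8$.

**Case 2: $n>k-m_*$.** Take $n'=\max(n,k)+m_*$, $s=\infty$ and $\zeta=0$, and write $m=n'-k$. Under (18), $\omega$ is the ratio of independent $\chi^2_k$ and $\chi^2_m$ variables.

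Since $m\le Ck$, we have $\omega\ge c$ with probability at least $0.99$. If $\kappa<\infty$, then $\mathbb E\omega=k/(m-2)\le\kappa/300$, so $\omega\le\kappa/2$ with probability at least $0.99$.

The condition $n>k-m_*$ implies $p\le Cn$, and hence $p/\kappa\le CN$. It follows that $m$ and $D$ are both at most $C(N+1)$. As $\|T\|_F^2=m$, (19) follows from (17), using the first term of the minimum if $N\le1$ and the second otherwise.

**Case 3: $m:=k-n\ge m_*$.** If $\kappa=\infty$, increase $n$ to $k$. This leaves $N=0$ and brings us back to Case 2. Otherwise take $n'=n$, $s=\kappa/(600m)$ and $\zeta=1/(1+sm)$.

The density of $\omega$ is proportional to
$$\omega^{m/2-1}e^{-\omega/(2s)}\{\omega/(1+\omega)\}^{n/2}.$$
The last factor is increasing, so $\omega$ is stochastically larger than $s\chi^2_m$. As $sm\ge8$, we get $\omega\ge c$ with probability at least $0.99$. Integration by parts gives
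$$\mathbb E\omega=sm+sn\,\mathbb E\frac1{1+\omega}\le sm+\frac n{m-2}\le\frac\kappa{200}.$$
Hence $\omega\le\kappa/2$ with probability at least $0.99$.

Given $\theta$, a rotation shows that $S_{m-1}\preceq\mathbf V\mathbf V'\preceq S_m$, where $S_i$ is a standard $n\times n$ Wishart matrix with $n+i$ degrees of freedom. Its inverse moments are (von Rosen, 1988)
$$\mathbb E\,\mathrm{Trace}(S_i^{-1})=\frac n{i-1},\qquad\mathbb E\,\mathrm{Trace}(S_i^{-2})=\frac{n(n+i-1)}{i(i-1)(i-3)}.$$
For $i\in\{m-1,m\}$, they give
$$\mathbb E\Big\|S_i^{-1}-\frac I{i-1}\Big\|_F^2=\frac{n\{n(i-1)+i+1\}}{i(i-1)^2(i-3)},\qquad\text{so}\qquad\mathbb E\Big\|S_i^{-1}-\frac Im\Big\|_F^2\le\frac{Cn^2}{m^3}.$$
Each ordered eigenvalue of $\mathbf V\mathbf V'$ lies between the corresponding ones of $S_{m-1}$ and $S_m$. Also $|(1+sx)^{-1}-\zeta|\le s^{-1}|x^{-1}-m^{-1}|$ for $x>0$. Therefore
$$\mathbb E\|T-\zeta I\|_F^2\le\frac{Cn^2}{s^2m^3}\le\frac{Cn^2}{\kappa^2m}.$$
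Here $N=n/\kappa$ and $D\le m+1+p/\kappa\le2m$, so (17) implies (19). Taking $c_*$ small enough proves Theorem 4. ∎

*Proof of Corollary 1.* Take $\alpha=1/4$, so that $t\asymp t_0$. By Theorems 3 and 4, the error can be made at most $1/4$ when $\psi(t_0)$ is small enough, and cannot when it is large enough. In the three ranges, substitute
$$n=x\kappa\sqrt{pt_0},\qquad n=p-\frac{xp^2}{\kappa^2t_0},\qquad n=p+xt_0.$$
For fixed $x$, and for $c'$ small and $C'$ large enough, (2) gives respectively
$$\psi(t_0)\asymp x^{-1},\qquad\psi(t_0)\asymp\sqrt x,\qquad x^{-1}\lesssim\psi(t_0)\lesssim x^{-1/2}+x^{-1}.$$
In each range, choose one small and one large value of $x$, and round $n$ down for failure and up for success. The minimax error is nonincreasing in $n$, which concludes the proof. ∎

### A.6 Proof of Theorem 5

Let $k=p-2$. Take independent standard normal variables $u_0,u_1\in\mathbb R$ and $\mathbf u\in\mathbb R^k$, and put $\mathbf x=(u_0,\mathbf u,v)$ with $v=u_1+\theta'\mathbf u$. Let
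$$y^{(1)}=(u_1+\varepsilon_1)/\sqrt2,\qquad y^{(j)}=(u_0+\varepsilon_j)/\sqrt2\quad(j\ge2),$$
with independent standard normal errors. By (15), this model lies in $\mathcal P_0(1/8,1,\infty)$ for every $\theta\in\mathbb R^k$.

An estimated direction $(b_0,\mathbf b,b_1)$ has
$$r=\frac{b_1^2}{b_0^2+b_1^2+|\mathbf b+b_1\theta|^2}.$$
This is zero if $b_1=0$. Otherwise it is at most $1/(1+|\theta-\hat\theta|^2)$, where $\hat\theta=-\mathbf b/b_1$.

The law of $(u_0,\mathbf u,\mathbf y)$ does not depend on $\theta$. Given these variables, $v-y^{(1)}/\sqrt2\sim\mathcal N(\theta'\mathbf u,1/2)$. Let $\mathbf U$ be the matrix of observations of $\mathbf u$. Under the prior $\mathcal N_k(0,sI)$, the posterior of $\theta$ is normal with covariance $(2\mathbf U'\mathbf U+I/s)^{-1}$.

A shift cannot increase the centered normal measure of a symmetric convex set (Anderson, 1955). The posterior mean of $1/(1+|\theta-\hat\theta|^2)$ is therefore largest when $\hat\theta$ is the posterior center. Letting $s\to\infty$, we obtain, for an independent $\xi\sim\mathcal N_k(0,I)$,
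$$\inf_\theta\mathbb E_\theta\,r\le\mathbb E\,\frac1{1+\xi'(\mathbf U'\mathbf U)^{-1}\xi/2}=\mathbb E\,\frac{2\mathcal F}{1+2\mathcal F}.$$
Here $\mathcal F=1/\{\xi'(\mathbf U'\mathbf U)^{-1}\xi\}$ is the ratio of independent $\chi^2_{n-p+3}$ and $\chi^2_{p-2}$ variables. Since $\mathbb E\mathcal F=(n-p+3)/(p-4)$, Jensen's inequality gives the stated bound. ∎
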